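\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Core}{\mathit{Core}}

\begin{document}

\title{Fan hierarchies and the core of\\ Production-Inventory games\\ and other population monotonic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Production-Inventory game (PI-game) some core allocations are easy to compute, but they may give nothing to a coalition that the core is able to reward, and testing core membership is hard. We show that the whole core can nevertheless be described up to a polynomial factor. This holds for every $n$-player cost game with a population monotonic allocation scheme that can be evaluated. From at most $2n-1$ evaluations we build a hierarchy of the players and a concave game. The core of that game lies inside the original core and is at most $4n^{2}$ times narrower in any direction. The hierarchy gives the dimension and the affine hull of the core exactly. The Shapley value of the concave game, which we call the Psi point, gives every coalition at least $1/(4n^{3})$ of the largest surplus it obtains anywhere in the core. Its smallest surplus is at least $1/(4n^{2})$ of the least-core value. For algorithms that see a PI-game only through polynomially many Owen points of subgames, the three factors are optimal up to $O(\log^{2}n)$. With explicit data, polynomial-time algorithms cannot lower the last two to $n^{2-\delta}$ or $n^{1-\delta}$, respectively, for any $\delta>0$, unless P${}={}$NP. Finally, computing the Nucleolus of a PI-game is NP-hard even with a single essential player.
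\end{abstract}

\newpage

\section{Introduction}

In the Production-Inventory games (PI-games) of Guardiola et al.\ (2009), firms with demands over a finite horizon share their technologies for producing, storing and backlogging. Charging each unit of demand at the shadow price of the grand coalition gives a core allocation, the Owen point. Doing the same in every coalition gives a population monotonic allocation scheme (PMAS) in the sense of Sprumont (1990); see also Guardiola et al.\ (2008). The Owen point pays nothing for technology. This led Guardiola et al.\ (2020) to two questions: what does the rest of the core look like, and how can it be used to reward the players who make the savings possible? They studied transfers to an \emph{essential} player from its \emph{fans}, the players who would pay more if it left. With these transfers they found extreme points of the core when there is one essential player, and they defined the Omega point and the segment of Quid Pro Quo allocations.

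Such transfers can miss entire dimensions of the core. In Example \ref{ex:main} the core is a triangle, and yet one coalition gains nothing from any Quid Pro Quo allocation. The usual way to reach the middle of a polytope, or to find its dimension, is through a separation oracle (Gr\"{o}tschel et al.\ 1988). For PI-games this route is closed, since core membership is coNP-complete.

Related classes show the same obstacle. For concave games the core and its dimension are well understood (Shapley 1971). Minimum cost spanning tree games have a PMAS (Norde et al.\ 2004), but both core membership and the least core are hard (Faigle et al.\ 1997, 2000). Schulz and Uhan (2013) approximate the least core of games with supermodular costs, whose cores are typically empty. Ba\"{\i}ou et al.\ (2022) study production-distribution games, whose uncapacitated version is a PI-game without inventory. They compute the Nucleolus for a single uncapacitated market and ask about its complexity in general.

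In this paper we show that a PMAS is enough to recover the shape of the core, with no separation oracle. We let whole groups be essential, and we repeatedly merge a group with the group of one of its fans. The resulting \emph{fan hierarchy} needs at most $2n-1$ evaluations of the scheme, or $O(n^{2}T)$ arithmetic operations in a PI-game with $T$ periods. For every cost game with a PMAS it has the following consequences.

\begin{itemize}
\item The core contains the core of an explicit concave game, and the widths of the two cores differ by a factor of at most $4n^{2}$ in every direction (Theorem \ref{th:structure}).

\item The affine hull of the core is obtained by fixing the total payment of each block of one partition of the players (Corollary \ref{cor:dim}). This extends both Shapley's dimension formula for concave games and the criterion of Guardiola et al.\ (2009) for a one-point core.

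\item One core allocation, the Psi point, gives all coalitions at once at least $1/(4n^{3})$ of their best surplus in the core. It also approximates the least core within $4n^{2}$ (Theorem \ref{th:psi}).
\end{itemize}

We know of no earlier polynomial-time rule for PI-games with any finite guarantee of either kind. The factors are large, but their exponents are the right ones: no algorithm that sees a PI-game only through polynomially many evaluations of its scheme improves them by more than $O(\log^{2}n)$ (Theorem \ref{th:oracle}). For explicit data we prove NP-hardness with exponents smaller by one (Theorem \ref{th:np}). We also prove that the Nucleolus is NP-hard without inventory, which answers the question of Ba\"{\i}ou et al.\ (Proposition \ref{pr:nuc}).

Three ideas come from elsewhere. Replacing a game by a smaller concave game and taking its Shapley value is familiar from spanning tree problems (Bird 1976; Berganti\~{n}os and Vidal-Puga 2007), where the network supplies the hierarchy. Our choice of fans uses the barrier method of Batson et al.\ (2012). Our bound on evaluations hides a random set, as do the lower bounds for submodular functions of Goemans et al.\ (2009) and Svitkina and Fleischer (2011).

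Section \ref{sec:pre} fixes notation. Section \ref{sec:structure} builds the hierarchy and describes the core. Section \ref{sec:psi} studies the Psi point, and Section \ref{sec:limits} proves the lower bounds.

\section{Preliminaries}\label{sec:pre}

A cost game $(N,c)$ has a set $N$ of $n\geq 2$ players and a real cost $c(S)$ for each $S\subseteq N$, with $c(\varnothing)=0$. A coalition is \emph{proper} if it is neither $\varnothing$ nor $N$. For $x\in\mathbb{R}^{N}$ we write $x_{S}=\sum_{i\in S}x_{i}$. We write $\one_{S}$ for the incidence vector of $S$, $e_{i}$ for the $i$-th unit vector, and $[\,\cdot\,]$ for the $0$--$1$ value of a statement. An allocation is a vector with $x_{N}=c(N)$. The \emph{surplus} of $S$ at $x$ is
\[
\sigma(S,x):=c(S)-x_{S},
\]
and $\Core(N,c)$ is the set of allocations at which no surplus is negative. The \emph{least-core value} is
\[
\varepsilon(N,c):=\max_{x_{N}=c(N)}\ \min_{S\text{ proper}}\ \sigma(S,x).
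\]
If the core is nonempty, this value is nonnegative and the Nucleolus (Schmeidler 1969) attains it.

The width of a polytope $X\subseteq\mathbb{R}^{N}$ in direction $a$ is $w(X,a):=\max\{a\cdot(x-x'):x,x'\in X\}$. We abbreviate $w(\Core(N,c),\one_{S})$ to $w(S)$. This is the length of the interval of payments that the core allows for $S$.

A game is concave if $c$ is submodular. In that case, for every chain of coalitions there is a core allocation at which all members of the chain have zero surplus (Shapley 1971).

A PMAS is a family of vectors $o^{S}\in\mathbb{R}^{S}$, one for each nonempty $S$, such that
\[
\sum_{j\in S}o_{j}^{S}=c(S)\qquad\text{and}\qquad o_{j}^{S}\geq o_{j}^{R}\quad\text{whenever } j\in S\subseteq R.
\]
The vector $o:=o^{N}$ is then in the core. An \emph{evaluation} of the scheme returns $o^{S}$ for one chosen $S$.

In a PI-situation there are periods $t=1,\ldots,T$. Player $i$ has nonnegative integer demands $d_{t}^{i}$ and nonnegative unit costs $p_{t}^{i}$, $h_{t}^{i}$ and $b_{t}^{i}$ of production, holding and backlogging. A coalition $S$ has the smallest unit costs of its members, written $p_{t}^{S}$, $h_{t}^{S}$ and $b_{t}^{S}$. Its cost of serving one unit in period $t$ is
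\[
y_{t}^{\ast}(S)=\min\Big\{p_{t}^{S},\ \min_{k<t}\Big(p_{k}^{S}+\sum_{l=k}^{t-1}h_{l}^{S}\Big),\ \min_{k>t}\Big(p_{k}^{S}+\sum_{l=t}^{k-1}b_{l}^{S}\Big)\Big\}.
\]
The PI-game and the Owen points of its subgames are given by
\[
c(S)=\sum_{j\in S}o_{j}^{S},\qquad o_{j}^{S}=\sum_{t=1}^{T}d_{t}^{j}\,y_{t}^{\ast}(S)
\]
(Guardiola et al.\ 2009). These points form a PMAS because $y_{t}^{\ast}(S)$ cannot increase when $S$ grows. For PI-games we always use this scheme. One evaluation takes $O(nT)$ operations, since $y^{\ast}(S)$ is found by a forward and a backward pass over the periods. Player $i$ is essential if $o_{j}^{N\setminus\{i\}}>o_{j}$ for some $j\neq i$, and every such $j$ is a fan of $i$.

\section{The fan hierarchy and the structure of the core}\label{sec:structure}

In this section and the next, $(N,c)$ is any cost game with a given PMAS. We first extend the notion of a fan to groups. For a proper coalition $B$ and $j\notin B$, put
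\[
q(B,j):=o_{j}^{N\setminus B}-o_{j}\geq 0,\qquad
q(B):=\sum_{j\notin B}q(B,j)=c(N\setminus B)-o_{N\setminus B}.
\]
Thus $q(B,j)$ is the harm to $j$ when $B$ leaves. We call $j$ a \emph{fan of $B$} if $q(B,j)>0$. By population monotonicity,
\begin{equation}\label{eq:mono}
o_{j}^{S}-o_{j}\geq q(B,j)\qquad\text{whenever } j\in S\text{ and } S\cap B=\varnothing .
\end{equation}

A partition into groups that do little harm makes the core thin.

\begin{lemma}\label{le:thin}
Let $\mathcal{P}$ be a partition of $N$ with at least two blocks, and suppose that $q(B)\leq Q$ for all $B\in\mathcal{P}$. Then $\varepsilon(N,c)\leq Q$, and $w(S)\leq nQ$ for every union $S$ of blocks.
\end{lemma}

\begin{proof}
Every allocation $x$ satisfies $\sigma(N\setminus B,x)=q(B)+x_{B}-o_{B}$. Over $B\in\mathcal{P}$ these surpluses add up to $\sum_{B}q(B)$, so one of them is at most $Q$. This proves the first claim.

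If $x$ is in the core, the same identity gives $x_{B}-o_{B}\geq-q(B)$. For core allocations $x$ and $x'$ we therefore have
\[
x_{S}-x'_{S}=\sum_{B\in\mathcal{P},\,B\not\subseteq S}(o_{B}-x_{B})+\sum_{B\in\mathcal{P},\,B\subseteq S}(o_{B}-x'_{B})\leq\sum_{B\in\mathcal{P}}q(B)\leq nQ,
\]
which is the second claim.
\end{proof}

If instead some block does a lot of harm, we will charge one of its fans and merge the two blocks involved. The same player may be a fan of many blocks and must not be charged too much in total. The next lemma controls this. It is the diagonal case of the upper barrier step of Batson et al.\ (2012), and we include its short proof.

Call $\rho\in\mathbb{R}^{N}$ \emph{admissible} if all its entries are positive and $\sum_{j}1/\rho_{j}\leq 1/2$.

\begin{lemma}\label{le:barrier}
Let $\rho$ be admissible and let $v\in\mathbb{R}^{N}$ be nonnegative with $v_{N}\geq 1$. In $O(n)$ operations one can find $j$ such that $v_{j}>0$ and $\rho+2\cdot\one_{N}-e_{j}/v_{j}$ is admissible.
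\end{lemma}

\begin{proof}
Put $\bar\rho_{i}=\rho_{i}+2$ and
\[
\Delta=\sum_{i}\Big(\frac{1}{\rho_{i}}-\frac{1}{\bar\rho_{i}}\Big)\geq\sum_{i}\frac{2}{\bar\rho_{i}^{2}},\qquad
\theta_{i}=\frac{1}{\bar\rho_{i}}+\frac{1}{\Delta\bar\rho_{i}^{2}}.
\]
Then $\sum_{i}\theta_{i}\leq\frac12+\frac12\leq v_{N}$, so $v_{j}\geq\theta_{j}>0$ for some $j$. For this $j$ we have $1/v_{j}<\bar\rho_{j}$ and
\[
\frac{1}{\bar\rho_{j}-1/v_{j}}-\frac{1}{\bar\rho_{j}}=\frac{1}{\bar\rho_{j}^{2}\,(v_{j}-1/\bar\rho_{j})}\leq\Delta .
\]
Adding $2\cdot\one_{N}$ lowers the sum of reciprocals by $\Delta$, and subtracting $e_{j}/v_{j}$ raises it by at most $\Delta$.
\end{proof}

\begin{definition}[fan hierarchy]\label{def:hier}
Let $\mathcal{P}_{0}$ be the partition into singletons, $Q_{0}=+\infty$ and $\rho=2n\cdot\one_{N}$. For $k=1,2,\ldots$, stop if $\mathcal{P}_{k-1}=\{N\}$ or if $q(B)=0$ for all $B\in\mathcal{P}_{k-1}$. Otherwise:
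\begin{enumerate}
\item Choose $B_{k}\in\mathcal{P}_{k-1}$ with the largest $q(B_{k})$, and put $Q_{k}=\min\{Q_{k-1},q(B_{k})\}$.
\item Put $v_{j}=q(B_{k},j)/Q_{k}$ for $j\notin B_{k}$, and $v_{j}=0$ for $j\in B_{k}$. Let $j_{k}$ be the player given by Lemma \ref{le:barrier}, and replace $\rho$ by the new admissible vector.
\item Let $B'_{k}$ be the block containing $j_{k}$. Merge $B_{k}$ and $B'_{k}$ to obtain $\mathcal{P}_{k}$.
\end{enumerate}
The fan hierarchy is the sequence $\mathcal{P}_{0},\ldots,\mathcal{P}_{r}$, where $r\leq n-1$ is the number of merges.
\end{definition}

Ties are broken in any fixed way. The procedure evaluates the scheme at $N$ and at the complements of at most $2n-2$ proper blocks, and it uses $O(n^{2})$ further operations. For rational data all numbers have polynomial size, because each $Q_{k}$ equals some $q(B)$ and each $\rho_{j}$ is an integer minus at most $n$ quotients $Q_{k}/q(B_{k},j)$.

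Define the \emph{load} of player $j$ and the largest load by
\[
u_{j}:=\sum_{k:\,j_{k}=j}\frac{Q_{k}}{q(B_{k},j)},\qquad L:=\max_{j\in N}u_{j}.
\]
The final value of $\rho_{j}$ is $2n+2r-u_{j}$, and it is positive. Hence
\begin{equation}\label{eq:load}
L\leq 4n-2 .
\end{equation}
The \emph{fee} of merge $k$ is $\pi_{k}:=Q_{k}/L$, so that $\pi_{1}\geq\cdots\geq\pi_{r}>0$. We put $\pi_{r+1}:=0$ and $\delta_{k}:=\pi_{k}-\pi_{k+1}\geq 0$. When $r=0$, all sums over merges below are empty.

A coalition $S$ \emph{splits} a block if it contains some but not all of its members. The \emph{height} $\pi(S)$ is $\pi_{k}$ for the first $k$ such that $S$ splits a block of $\mathcal{P}_{k}$, and is $0$ if there is no such $k$. Once $S$ splits a block, it splits a block of every later partition. Therefore
\begin{equation}\label{eq:height}
\pi(S)=\sum_{k=1}^{r}\delta_{k}\,[\,S\text{ splits a block of }\mathcal{P}_{k}\,].
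\end{equation}

\begin{definition}[hierarchical game]
The hierarchical game $(N,\hat c)$ is given by
\[
\hat c(S):=o_{S}+\sum_{k=1}^{r}\pi_{k}\Big([\,j_{k}\in S\,]-[\,S\text{ meets both }B_{k}\text{ and }B'_{k}\,]\Big).
\]
\end{definition}

\begin{example}\label{ex:main}
Take three players and two periods.
\[
\begin{tabular}{|c|c|c||c|c||c||c|}
\hline
 & \multicolumn{2}{c||}{Demand} & \multicolumn{2}{c||}{Production} & Inventory & Backlogging\\ \hline
P1 & 0 & 0 & 1 & 1 & 1 & 1\\ \hline
P2 & 0 & 3 & 1 & 2 & 1 & 1\\ \hline
P3 & 3 & 0 & 2 & 2 & 1 & 1\\ \hline
\end{tabular}
\]
The game is
\[
\begin{array}{|c|c|c|c|c|c|c|c|}
\hline
S & \{1\} & \{2\} & \{3\} & \{1,2\} & \{1,3\} & \{2,3\} & N\\ \hline
c(S) & 0 & 6 & 6 & 3 & 3 & 9 & 6\\ \hline
\end{array}
\]
Its core is the triangle whose vertices are the Owen point $(0,3,3)$, the Omega point $(-3,6,3)$, and $(-3,3,6)$. Player $3$ is not a fan of any single player, since either partner can supply it. The Quid Pro Quo allocations, which form the segment between the first two vertices, all leave $\{1,2\}$ with zero surplus.

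Player $3$ is, however, a fan of the group $\{1,2\}$. The hierarchy has $(B_{1},j_{1})=(\{1\},2)$ and $(B_{2},j_{2})=(\{1,2\},3)$, with $L=1$ and $\pi_{1}=\pi_{2}=3$. In this example $\hat c=c$.
\end{example}

\begin{proposition}\label{pr:inner}
The hierarchical game is concave, $\hat c\leq c$, and $\hat c(N)=c(N)$. In particular, $\Core(N,\hat c)\subseteq\Core(N,c)$.
\end{proposition}

\begin{proof}
Every term of the sum defining $\hat c(N)$ vanishes, so $\hat c(N)=c(N)$. Since $j_{k}\in B'_{k}$, the $k$-th term of $\hat c(S)$ is positive only if $j_{k}\in S$ and $S\cap B_{k}=\varnothing$. Using (\ref{eq:mono}) for these terms,
\[
\hat c(S)-o_{S}\leq\sum_{j\in S}\ \sum_{\substack{k:\,j_{k}=j\\ S\cap B_{k}=\varnothing}}\frac{Q_{k}}{L}\cdot\frac{o_{j}^{S}-o_{j}}{q(B_{k},j)}\leq\sum_{j\in S}(o_{j}^{S}-o_{j})=c(S)-o_{S},
\]
where the second inequality holds because $u_{j}\leq L$.

Let $\nu_{k}(S)$ be the number of blocks of $\mathcal{P}_{k}$ that meet $S$. Then $\nu_{0}(S)=|S|$, and $\nu_{k-1}(S)-\nu_{k}(S)$ is $1$ if $S$ meets both $B_{k}$ and $B'_{k}$ and is $0$ otherwise. Summation by parts gives
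\begin{equation}\label{eq:cover}
\hat c(S)=o_{S}+\sum_{k=1}^{r}\pi_{k}[\,j_{k}\in S\,]-\pi_{1}|S|+\sum_{k=1}^{r}\delta_{k}\nu_{k}(S).
\end{equation}
The first three terms are additive in $S$, each $\nu_{k}$ is submodular, and $\delta_{k}\geq 0$. So $\hat c$ is concave.
\end{proof}

The main theorem of this section says that this inner core is large.

\begin{theorem}\label{th:structure}
Let $(N,c)$ be a cost game with a PMAS.
\begin{enumerate}
\item[(i)] Every proper coalition satisfies $\pi(S)\leq w(S)\leq nL\,\pi(S)\leq 4n^{2}\pi(S)$.
\item[(ii)] Every direction $a\in\mathbb{R}^{N}$ satisfies
\[
w(\Core(N,\hat c),a)\leq w(\Core(N,c),a)\leq 4n^{2}\,w(\Core(N,\hat c),a).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\hat w(S)$ be the width of $\Core(N,\hat c)$ in direction $\one_{S}$. By concavity, $\hat w(S)=\hat c(S)+\hat c(N\setminus S)-\hat c(N)$. By (\ref{eq:cover}) and (\ref{eq:height}),
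\begin{equation}\label{eq:hatw}
\hat w(S)=\sum_{k=1}^{r}\delta_{k}\,\big|\{B\in\mathcal{P}_{k}:S\text{ splits }B\}\big|\geq\pi(S).
\end{equation}
Proposition \ref{pr:inner} gives $w(S)\geq\hat w(S)$, which proves the lower bound.

For the upper bound, suppose first that $S$ splits a block for the first time at step $k$. There is $l\leq k$ with $Q_{k}=q(B_{l})=\max_{B\in\mathcal{P}_{l-1}}q(B)$. The coalition $S$ is a union of blocks of $\mathcal{P}_{l-1}$, so Lemma \ref{le:thin} gives $w(S)\leq nQ_{k}=nL\,\pi(S)$. Suppose now that $S$ never splits a block. As $S$ is proper, $\mathcal{P}_{r}\neq\{N\}$. The procedure therefore stopped with $q(B)=0$ for all $B\in\mathcal{P}_{r}$, and Lemma \ref{le:thin} gives $w(S)=0$. The last inequality in (i) follows from (\ref{eq:load}).

(ii) The first inequality follows from Proposition \ref{pr:inner}. For the second, write $a=\gamma_{0}\one_{N}+\sum_{i=1}^{m}\gamma_{i}\one_{S_{i}}$, where $S_{1}\subset\cdots\subset S_{m}$ are the proper upper level sets of $a$ and $\gamma_{1},\ldots,\gamma_{m}>0$. The concave game $\hat c$ has one core allocation that is tight on all the $S_{i}$, and another that is tight on all their complements. Hence
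\begin{equation}\label{eq:dir}
w(\Core(N,\hat c),a)=\sum_{i=1}^{m}\gamma_{i}\hat w(S_{i}).
\end{equation}
On the other hand, $w(\Core(N,c),a)\leq\sum_{i\geq1}\gamma_{i}w(S_{i})$, and $w(S_{i})\leq 4n^{2}\hat w(S_{i})$ by (i) and (\ref{eq:hatw}).
\end{proof}

Directions of width zero are thus identified exactly. Call a partition $\mathcal{P}$ \emph{settled} if the marginal costs of its blocks exhaust the total cost:
\[
\sum_{B\in\mathcal{P}}\big(c(N)-c(N\setminus B)\big)=c(N).
\]
This notion does not refer to the PMAS, and $\{N\}$ is always settled.

\begin{corollary}\label{cor:dim}
In a cost game with a PMAS, $\mathcal{P}_{r}$ is settled and refines every settled partition. The affine hull of the core is
\[
\{x\in\mathbb{R}^{N}:\ x_{B}=c(N)-c(N\setminus B)\text{ for all }B\in\mathcal{P}_{r}\}.
\]
The dimension of the core is therefore $r=n-|\mathcal{P}_{r}|$.
\end{corollary}

\begin{proof}
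For proper $B$ we have $c(N)-c(N\setminus B)=o_{B}-q(B)$. So a partition with at least two blocks is settled if and only if $q$ vanishes on all its blocks. By the stopping rule, $\mathcal{P}_{r}$ is settled. If $B$ is a proper block of any settled partition, then $w(B)=0$ by Lemma \ref{le:thin}. Hence $\pi(B)=0$, and $B$ is a union of blocks of $\mathcal{P}_{r}$.

By Theorem \ref{th:structure}(ii), (\ref{eq:dir}) and (\ref{eq:hatw}), the function $a\cdot x$ is constant on the core if and only if no level set of $a$ splits a block of $\mathcal{P}_{r}$. This means that $a$ is constant on each block. Since $o$ is in the core, the affine hull is defined by $x_{B}=o_{B}$ for $B\in\mathcal{P}_{r}$, which are the stated equations.
\end{proof}

For PI-games, $r=0$ means that there is no essential player, so the corollary contains the one-point criterion of Guardiola et al.\ (2009). Total balancedness cannot replace the PMAS. The glove game $c(S)=-\min\{|S\cap\{1,2\}|,|S\cap\{3,4\}|\}$ is totally balanced, but its core is a segment with direction $(1,1,-1,-1)$, and no partition defines that affine hull.

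\section{Psi point}\label{sec:psi}

We use two measures of how well a core allocation rewards the coalitions.

\begin{definition}
Let $x\in\Core(N,c)$ and $K\geq 1$.
\begin{itemize}
\item $x$ is \emph{$K$-central} if $\sigma(S,x)\geq\sigma(S,x')/K$ for every proper $S$ and every $x'\in\Core(N,c)$.
\item $x$ is a \emph{$K$-approximate least-core allocation} if $\sigma(S,x)\geq\varepsilon(N,c)/K$ for every proper $S$.
\end{itemize}
\end{definition}

Under the first measure, each coalition compares $x$ with its own favourite core allocation. Even with unlimited computation one cannot always have $K<n$. If $c(S)=1$ for all nonempty $S$, the surplus of $N\setminus\{i\}$ is $x_{i}$; each of these $n$ surpluses can reach $1$, but they add up to $1$. In Example \ref{ex:main}, no Quid Pro Quo allocation meets either measure for any finite $K$.

\begin{definition}[Psi point]
Let $\mathcal{P}_{k}(i)$ be the block of $\mathcal{P}_{k}$ containing $i$. The Psi point $\psi\in\mathbb{R}^{N}$ is given by
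\[
\psi_{i}:=o_{i}+\sum_{k:\,j_{k}=i}\pi_{k}-\sum_{k=1}^{r}\delta_{k}\Big(1-\frac{1}{|\mathcal{P}_{k}(i)|}\Big).
\]
\end{definition}

Starting from $o$, each chosen fan pays the fee of its merge, and the fees are returned as rebates that are equal within each block of each level. The Shapley value of $\nu_{k}$ assigns $1/|\mathcal{P}_{k}(i)|$ to player $i$, and $\sum_{k}\delta_{k}=\pi_{1}$. So (\ref{eq:cover}) shows that $\psi$ is the Shapley value of $\hat c$.

\begin{example}
In Example \ref{ex:main}, players $2$ and $3$ each pay a fee of $3$, and every player receives a rebate of $2$. Thus $\psi=(-2,4,4)$. Every pair has surplus $1$ and every singleton has surplus $2$. The surpluses of the three pairs add up to $3$ at any allocation, so here $\psi$ is the Nucleolus.
\end{example}

\begin{theorem}\label{th:psi}
Let $(N,c)$ be a cost game with a PMAS. The Psi point is computed with at most $2n-1$ evaluations and $O(n^{2})$ further arithmetic operations, and with $O(n^{2}T)$ operations in all for a PI-game. Moreover:
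\begin{enumerate}
\item[(i)] $\psi$ is $4n^{3}$-central and lies in the relative interior of the core;
\item[(ii)] $\psi$ is a $4n^{2}$-approximate least-core allocation;
\item[(iii)] $\Core(N,\hat c)\subseteq\Core(N,c)\subseteq\psi+4n^{3}\big(\Core(N,\hat c)-\psi\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The operation count follows from the count after Definition \ref{def:hier} and the formula for $\psi$. By (\ref{eq:cover}),
\[
\hat c(S)-\psi_{S}=\sum_{k=1}^{r}\delta_{k}\sum_{\substack{B\in\mathcal{P}_{k}\\ B\cap S\neq\varnothing}}\frac{|B\setminus S|}{|B|}.
\]
This vanishes for $S=N$, and each split block contributes at least $1/n$ to the inner sum. By Proposition \ref{pr:inner} and (\ref{eq:height}),
\begin{equation}\label{eq:key}
\sigma(S,\psi)\geq\hat c(S)-\psi_{S}\geq\pi(S)/n .
\end{equation}
In particular $\psi$ is in the core. For a core allocation $x$ and a proper coalition $S$, Theorem \ref{th:structure}(i) now gives
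\begin{equation}\label{eq:dev}
|x_{S}-\psi_{S}|\leq w(S)\leq nL\,\pi(S)\leq n^{2}L\,\big(\hat c(S)-\psi_{S}\big).
\end{equation}

(i) By (\ref{eq:dev}), (\ref{eq:key}) and (\ref{eq:load}),
\[
\sigma(S,x)\leq(1+n^{2}L)\,\sigma(S,\psi)\leq 4n^{3}\sigma(S,\psi).
\]
Hence a core inequality that is tight at $\psi$ is tight on the whole core, and so $\psi$ is in the relative interior.

(ii) If $\mathcal{P}_{r}\neq\{N\}$, Lemma \ref{le:thin} gives $\varepsilon(N,c)=0$ and there is nothing to prove. Otherwise every proper $S$ has $\pi(S)\geq\pi_{r}$. Also $Q_{r}=\max_{B\in\mathcal{P}_{l-1}}q(B)$ for some $l\leq r$, so Lemma \ref{le:thin} gives $\varepsilon(N,c)\leq Q_{r}=L\pi_{r}$. By (\ref{eq:key}), $\sigma(S,\psi)\geq\varepsilon(N,c)/(nL)$, and $nL\leq 4n^{2}$.

(iii) The first inclusion is in Proposition \ref{pr:inner}. By (\ref{eq:dev}), the allocation $\psi+(x-\psi)/(4n^{3})$ charges each $S$ at most $\hat c(S)$, which gives the second.
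\end{proof}

Thus every coalition that gains at some core allocation gains at $\psi$, and every coalition receives at least $1/(4n^{3})$ of its surplus at the Nucleolus.

\section{Optimality of the guarantees}\label{sec:limits}

All our lower bounds hold within the class of PI-games. We say that $S$ \emph{misses} a set $A$ if $S\cap A=\varnothing$. The following lemma is a convenient way to write down instances.

\begin{lemma}\label{le:build}
Take a finite nonempty list of pairs $(j,\mathcal{A})$, with repetitions allowed, where $j\in N$ and $\mathcal{A}$ is a nonempty family of nonempty coalitions. There is a PI-situation with $\sum(|\mathcal{A}|+1)$ periods, and with all costs and demands in $\{0,1\}$, in which $o_{j}^{S}$ is the number of listed pairs $(j,\mathcal{A})$ such that $S$ misses a member of $\mathcal{A}$. In particular $o=0$ and $c(N)=0$.
\end{lemma}

\begin{proof}
Give each pair $(j,\{A_{1},\ldots,A_{a}\})$ its own segment of $a+1$ consecutive periods. In the first period of the segment, production is free for everybody. Holding from its $i$-th period to the next is free for the members of $A_{i}$, for $i=1,\ldots,a$. The only demand in the segment is one unit of player $j$ in the last period. All other unit costs are $1$, including all backlogging costs and the holding costs between segments.

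In the last period of the segment, $y_{t}^{\ast}(S)$ is $0$ or $1$. It is $0$ exactly when a unit can be carried for free from the first period of that segment, that is, when $S$ meets every $A_{i}$.
\end{proof}

\subsection{Algorithms that evaluate the scheme}

Here an algorithm knows $N$ and may ask, adaptively, for Owen points of subgames. It has unlimited computing time and may use randomness. It does not see the PI-situation, whose horizon is unrestricted. The construction of Sections \ref{sec:structure} and \ref{sec:psi} is an algorithm of this kind.

\begin{theorem}\label{th:oracle}
Let $k$ and $\ell$ be positive integers, $m=2k\ell$ and $n=2m+1$. Suppose that, on every PI-situation with $n$ players, an algorithm makes at most $2^{k}/(4m)$ evaluations and succeeds with probability at least $2/3$.
\begin{enumerate}
\item[(i)] If its task is to find a $K$-central allocation, then $K\geq m^{3}/(32k^{2})$.
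\item[(ii)] If its task is to find a $K$-approximate least-core allocation, then $K\geq m^{2}/(32k^{2})$.
\item[(iii)] If its task is to find, for a given coalition $S$, a number $W$ with $W\leq w(S)\leq KW$, then $K\geq m^{2}/(32k^{2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=V\cup F\cup\{s\}$ with $|V|=|F|=m$. We construct a base game with a large core, and a random game with a thin core that is hard to tell from it. In both, the players of $V$ have no demand.

\emph{The base game.} For coalitions $S$ containing $s$, and containing $j\in F$, respectively, put
\[
o_{s}^{S}=\begin{cases}0&\text{if }V\subseteq S,\\ 1&\text{if }1\leq|V\setminus S|\leq k,\\ m&\text{otherwise,}\end{cases}
\qquad
o_{j}^{S}=\begin{cases}0&\text{if }|S\cap V|\geq m/4,\\ m&\text{otherwise.}\end{cases}
\]

\emph{The hidden game.} Order $V$ uniformly at random. Let $I$ be the first half, cut into consecutive sets $I_{1},\ldots,I_{\ell}$ of size $k$. Make two changes to the base game: put $o_{s}^{S}=1$ whenever $\varnothing\neq V\setminus S\subseteq I$, and put $o_{j}^{S}=0$ for $j\in F$ whenever $S$ contains some $I_{i}$.

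Both are PI-games by Lemma \ref{le:build}. For $s$, list once the family of singletons of $V$, and list $m-1$ times the family of subsets of $V$ with more than $k$ elements. For each $j\in F$, list $m$ times the family of subsets of $V$ with more than $3m/4$ elements. For the hidden game, remove the subsets of $I$ from the second family, and remove the sets that miss some $I_{i}$ from the third.

\emph{The hidden core is thin.} In the hidden game $c(F\cup I_{i})=0$, $c(N\setminus I)=1$ and $c(N\setminus F)=0$. So every core allocation has $x_{F}\leq-x_{I_{i}}$ for each $i$, $-x_{I}\leq 1$ and $x_{F}\geq 0$. Adding the first $\ell$ inequalities, we obtain
\begin{equation}\label{eq:hidden}
0\leq x_{F}\leq 1/\ell=2k/m .
\end{equation}

\emph{The base core is large.} Put $a=1/(2k)$ and $z=am/8=m/(16k)$. Consider any allocation with $x_{v}=-a$ on $V$, with $x_{j}\geq 0$ on $F$, and with $x_{F}=z$ and $x_{s}=am-z$. Let $S$ be proper. If $s\in S$, then $x_{S}=a|V\setminus S|-x_{F\setminus S}$, and there are three cases:
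\begin{itemize}
\item if $V\subseteq S$, then $\sigma(S,x)=x_{F\setminus S}$, and $F\setminus S\neq\varnothing$;
\item if $1\leq|V\setminus S|\leq k$, then $\sigma(S,x)\geq 1-ak=1/2$;
\item if $|V\setminus S|>k$, then $\sigma(S,x)\geq m-am\geq 1$.
\end{itemize}
If $s\notin S$, there are three more:
\begin{itemize}
\item if $S\subseteq V$, then $\sigma(S,x)=a|S|\geq a$;
\item if $S$ meets $F$ and $|S\cap V|\geq m/4$, then $\sigma(S,x)\geq am/4-z=z$;
\item if $S$ meets $F$ and $|S\cap V|<m/4$, then $\sigma(S,x)\geq m-z\geq z$.
\end{itemize}
All these allocations are therefore in the core. Sharing $z$ equally within $F$ shows that $\varepsilon(N,c)\geq 1/(16k)$. Every allocation has $\sigma(N\setminus\{j\},x)=x_{j}$ for $j\in F$, and charging all of $z$ to $j$ shows that this surplus can reach $m/(16k)$. Since $o=0$ is in the core, also $w(F)\geq m/(16k)$.

Now suppose that $K$ is smaller than the stated bound. In cases (i) and (ii), a correct answer for the base game has $x_{j}>2k/m^{2}$ for every $j\in F$, and so $x_{F}>2k/m$. In case (iii), with $S=F$, a correct answer has $W>2k/m$. By (\ref{eq:hidden}), an answer that is correct for the base game is wrong for every hidden game.

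\emph{The games are hard to tell apart.} An evaluation at a fixed $S$ can differ in the two games in only two ways. The first is that $|V\setminus S|>k$ and $V\setminus S\subseteq I$, which has probability at most $2^{-k}$. The second is that $|S\cap V|<m/4$ and $S$ contains some $I_{i}$, which has probability at most $\ell\,4^{-k}$. The total is at most $m2^{-k}$.

Fix the random choices of the algorithm and run it on the base game. With probability at least $3/4$ over the hidden game, all the evaluations of this run have the same result in both games, and then the outputs are the same. So on the random hidden game the algorithm fails with probability at least $2/3-1/4>1/3$. The same then holds for some fixed hidden game, a contradiction.
\end{proof}

\begin{corollary}
For algorithms restricted to polynomially many evaluations, and for infinitely many $n$, task (i) requires $K=\Omega(n^{3}/\log^{2}n)$, and tasks (ii) and (iii) require $K=\Omega(n^{2}/\log^{2}n)$.
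\end{corollary}

\begin{proof}
Suppose that at most $n^{d}$ evaluations are made. For large $\ell$ take $k=\lceil(d+2)\log_{2}\ell\rceil$. Then $n=\Theta(\ell\log\ell)$, so $k=O(\log n)$ and $2^{k}\geq\ell^{d+2}\geq 4mn^{d}$.
\end{proof}

\subsection{Algorithms that read the data}

We now give the algorithm the full PI-situation. For a graph $G=(V,E)$ with $m$ vertices, let $\alpha$ be the independence number and $\chi$ the chromatic number. Let $\chi_{f}$ be the fractional chromatic number. By duality, it is the maximum of $z_{V}$ over all $z\geq 0$ with $z_{I}\leq 1$ for every independent set $I$. We use two known results. First, $\chi_{f}\leq\chi\leq(1+\ln m)\chi_{f}$ (Lov\'{a}sz 1975). Second, for every fixed $\delta\in(0,1)$ it is NP-hard to approximate $\alpha$ within a factor $m^{1-\delta}$, and the same holds for $\chi$ (Zuckerman 2007). We may assume that $E\neq\varnothing$.

\begin{theorem}\label{th:np}
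Fix $\delta\in(0,1)$. For PI-situations with all costs and demands in $\{0,1\}$, it is NP-hard to find
\begin{enumerate}
\item[(i)] an $n^{1-\delta}$-approximate least-core allocation;
\item[(ii)] an $n^{2-\delta}$-central allocation.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=V\cup F\cup\{s\}$, where $F$ is specified below. Write $g(S)=[\,S\text{ misses an edge of }G\,]$. Lemma \ref{le:build} gives a PI-situation of polynomial size with
\[
o_{v}^{S}=0\quad(v\in V),\qquad o_{j}^{S}=m\,g(S)\quad(j\in F),\qquad o_{s}^{S}=[\,V\not\subseteq S\,]+m\,g(S).
\]
We have $c(\{v\})=0$ for $v\in V$, and $c(N\setminus I)=1$ for every nonempty independent set $I$. So every core allocation satisfies
\begin{equation}\label{eq:clique}
-x_{v}\geq 0\quad(v\in V),\qquad -x_{I}\leq 1\quad(I\text{ independent}).
\end{equation}

(i) Take $F=\varnothing$, so that $n=m+1$. Put $a=1/(\alpha+1)$, and charge $-a$ to each vertex and $am$ to $s$. A proper coalition $S$ without $s$ has surplus $a|S|\geq a$. If $s\in S$, the surplus is $c(S)-a|V\setminus S|$. This is at least $1-a\alpha=a$ when $V\setminus S$ is independent, and at least $1$ otherwise. Hence $\varepsilon(N,c)\geq 1/(\alpha+1)\geq 1/(2\alpha)$.

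Let $x$ be a $K$-approximate least-core allocation and put $\mu=\min_{v\in V}(-x_{v})$. Since $-x_{v}=\sigma(\{v\},x)$, we have $\mu\geq 1/(2K\alpha)$. By (\ref{eq:clique}), $\alpha\mu\leq 1$. Thus $\alpha\leq 1/\mu\leq 2K\alpha$. For $K=n^{1-\delta}$ and large $m$, this approximates $\alpha$ within $m^{1-\delta/2}$.

(ii) Take $|F|=m$, so that $n=2m+1$. Since $c(V\cup F)=0$, (\ref{eq:clique}) shows that $x_{F}\leq-x_{V}\leq\chi_{f}$ throughout the core.

Fix $j\in F$ and let $z$ attain $\chi_{f}$. Define an allocation by $x'_{v}=-z_{v}$ on $V$, $x'_{s}=1$, $x'_{j}=\chi_{f}-1$, and zero elsewhere. We check that it is in the core. If $S\subseteq V$, then $x'_{S}\leq 0$. If $S\not\subseteq V$ and $g(S)=1$, then $x'_{S}\leq\chi_{f}\leq m\leq c(S)$. In the remaining case $I=V\setminus S$ is independent. If $s\in S$, then $x'_{S}\leq z_{I}\leq[\,I\neq\varnothing\,]=c(S)$. If $s\notin S$, then $x'_{S}\leq z_{I}-1\leq 0$.

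The surplus of $N\setminus\{j\}$ equals the payment of $j$, and $x'_{j}\geq\chi_{f}/2$ because $\chi_{f}\geq 2$. So a $K$-central allocation $x$ has $x_{j}\geq\chi_{f}/(2K)$ for all $j\in F$. Therefore
\[
x_{F}\leq\chi_{f}\leq\chi\leq(1+\ln m)\,\frac{2K}{m}\,x_{F}.
\]
For $K=n^{2-\delta}$ and large $m$, this approximates $\chi$ within $m^{1-\delta/2}$.
\end{proof}

Part (i) implies that the Nucleolus is NP-hard. The next result shows that this remains true in much simpler situations. It also gives a direct proof of the hardness of core membership, which Guardiola et al.\ (2020) state by reference to the reduction of Fang et al.\ (2002).

\begin{proposition}\label{pr:nuc}
Computing the Nucleolus of a PI-game is NP-hard, and testing core membership is coNP-complete. Both statements hold even if all costs and demands are in $\{0,1\}$, there is exactly one essential player, and $y_{t}^{\ast}(S)=p_{t}^{S}$ for all $t$ and $S$.
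\end{proposition}

\begin{proof}
Let $\beta$ be the smallest size of a vertex cover of $G$, which is NP-hard to compute (Karp 1972). Take $N=V\cup F\cup\{s\}$ with $|F|=m$. For each vertex $v$ there is a period in which $v$ demands one unit and $s$ produces for free. For each edge there is a period in which every member of $F$ demands one unit, and $s$ and the two ends of the edge produce for free. There is no other demand, and all other unit costs are $1$. Then $y_{t}^{\ast}(S)=p_{t}^{S}$, and $s$ is the only essential player.

If $s\in S$, then $c(S)=0$. If $s\notin S$, then
\[
c(S)=|S\cap V|+|S\cap F|\cdot|\{e\in E:S\text{ misses }e\}|.
\]
So for nonempty $S\subseteq V\cup F$, either $c(S)\geq|S|$, or $S\cap V$ is a vertex cover and $c(S)=|S\cap V|\geq\beta$. Since $1\leq\beta\leq m$, it follows that
\[
\min_{\varnothing\neq S\subseteq V\cup F}\frac{c(S)}{|S|}=\frac{\beta}{\beta+m},\qquad
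\min_{\varnothing\neq S\subseteq V\cup F}\frac{c(S)}{|S|+1}=\frac{\beta}{\beta+m+1}=:\lambda^{\ast}.
\]
Both minima are attained at the union $S^{\ast}$ of $F$ and a smallest vertex cover.

For $\lambda\geq 0$, let $x^{\lambda}$ be the allocation that charges $\lambda$ to every player other than $s$. The surplus of $S$ at $x^{\lambda}$ is $\lambda|N\setminus S|$ if $s\in S$, and $c(S)-\lambda|S|$ otherwise. For $\lambda=\kappa/(\kappa+m)$, the allocation is thus in the core if and only if $\beta\geq\kappa$. So membership is coNP-hard. It is in coNP because a violated constraint is a certificate.

At $x^{\lambda^{\ast}}$ every proper coalition has surplus at least $\lambda^{\ast}$, so the same is true at the Nucleolus. On the other hand, every allocation satisfies
\[
\sigma(S^{\ast},x)+\sum_{j\in S^{\ast}}\sigma(N\setminus\{j\},x)=\beta ,
\]
because $\sigma(N\setminus\{j\},x)=x_{j}$ for $j\neq s$. The left side has $\beta+m+1$ terms, so at the Nucleolus each of them equals $\lambda^{\ast}$. The Nucleolus therefore charges $\lambda^{\ast}$ to every member of $F$, and this determines $\beta$.
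\end{proof}

Regard each period in this proof as a market with selling price $1$. The result is an uncapacitated production-distribution game in the sense of Ba\"{\i}ou et al.\ (2022), in which the profit of $S$ is its total demand minus $c(S)$. The two games have the same surpluses at corresponding allocations. Hence the Nucleolus of uncapacitated production-distribution games is NP-hard when the number of markets is part of the input.

\section{Concluding remarks}

A PMAS is normally used to exhibit one core allocation. We have shown that at most $2n-1$ of its vectors determine the affine hull of the core exactly and its shape up to a polynomial factor, and that they yield an allocation which rewards every coalition that can be rewarded. Sections \ref{sec:structure} and \ref{sec:psi} apply to any class with an efficiently computable PMAS. One example is minimum cost spanning tree games with the rule of Berganti\~{n}os and Vidal-Puga (2007).

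Two questions remain. Our guarantees are nearly optimal for algorithms that only evaluate the scheme, but for explicit PI-situations a factor of about $n$ separates Theorems \ref{th:psi} and \ref{th:np}. Also, the Psi point depends on how ties are broken. Averaging it over all relabellings of the players gives an anonymous rule that still satisfies parts (i) and (ii) of Theorem \ref{th:psi}, because these conditions are convex. We do not know whether an anonymous rule with the same guarantees can be computed in polynomial time.

\end{document}
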